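# The Price of Redundant Variables for Statistical Query Algorithms in Nonparametric Model Choice

Claude

*Autonomous unpublished manuscript*

We study regression on $p$ variables when the response depends on a fixed number $r$ of them and the others may depend on those $r$ in any way. Fix the joint law of the response and the relevant variables, assuming a bounded regression function, finite variance and absolute continuity with respect to the product of its marginals. We find the smallest prediction error that a statistical query algorithm can guarantee with superlinearly but subquadratically many queries of small, fixed tolerance. It is the largest variance of the regression function that can survive conditioning on side information under which each relevant variable, taken alone, is independent of the response. Forward selection attains this value, to any fixed accuracy, from $O(\log p)$ observations. We also show that redundancy makes typical functions hard. Assume additive errors, a density for the relevant variables that is bounded below, and $r\ge5$. Then almost every polynomial perturbation, of suitable degree, of any smooth function admits redundant variables that force order $p^D$ queries, where $D$ is about $\log_2r$.

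## 1. INTRODUCTION

When a response is an unknown function of a few among $p$ variables, a sample of size proportional to $\log p$ can be enough to identify them (Comminges and Dalalyan, 2012). Exhaustive search is rarely affordable, so practice relies on methods whose cost is linear in $p$. Examples are marginal screening (Fan *et al.*, 2011) and forward selection (Ferraty *et al.*, 2010; Azadkia and Chatterjee, 2021).

Ferraty and Hall (2015) observed that a redundant variable, built from the relevant ones, can lead forward selection astray. Their algorithm, NOVAS, spends a budget of $q$ fits on merging the best $\sqrt q$ subsets in pairs. Its theory requires that only $o(\sqrt q)$ variables carry a marginal signal, the relevant ones among them. This leaves a basic question open. How well can any inexpensive algorithm predict when redundant variables are unrestricted?

For independent, identically distributed covariates the cost of search is well understood. Building on Abbe *et al.* (2023), Joshi *et al.* (2024) determined its exponent in the statistical query model. Hard cases also disappear under small random perturbations of product designs (Kalai *et al.*, 2009; Cornacchia *et al.*, 2025) and of Markov random fields (Chandrasekaran and Klivans, 2025). For general designs, Azadkia and Chatterjee (2021) assume that every insufficient subset can be improved by adding one variable. Globus-Harris *et al.* (2023) give a necessary and sufficient condition for multicalibration, the stopping condition of a related greedy method, to imply zero excess risk. These last two results concern particular methods, and do not say what other algorithms can achieve when the conditions fail.

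Theorem 1 answers the question for statistical query algorithms with subquadratic budgets and small, fixed tolerance. It covers every joint law of the response and a fixed number of relevant variables that satisfies mild moment and absolute continuity conditions. The optimal worst-case error is given by a variational formula that does not involve $p$, and forward selection attains it to any fixed accuracy. The reason is that every trap for forward selection can be enlarged into a trap for all these algorithms. This is similar in spirit to Raghavendra's (2008) conversion of integrality gaps into hardness results.

Theorem 2 shows that traps are typical and can be much deeper than quadratic. With additive errors, a density bounded below and $r\ge5$, almost every smooth function, in a sense made precise there, admits redundant variables that force about $p^{\log_2r}$ queries. For errors such as the Laplace or logistic, a reduction from noisy parity extends the hardness, conditionally, to unrestricted algorithms. The redundant variables are chosen with knowledge of the function.

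Section 2 gives the formula and the algorithm, and Section 3 evaluates the formula in examples. The computational model is described in Section 4. Results are stated in Section 5 and proved in the appendices.

## 2. METHODOLOGY

### 2.1. Measuring the effect of redundant variables.

Let $P$ be the law of $(Z,Y)$, where $Z\in[0,1]^r$, $r\ge2$ is fixed and $Y$ is scalar. Put $g(z)=E(Y\mid Z=z)$.

Write $\mathcal C_p(P)$ for the class of laws of $(X,Y)$, with $X\in[0,1]^p$, having the following property. For some distinct indices $J_0=\{j_1,\dots,j_r\}$, the vector $Z=(X_{j_1},\dots,X_{j_r})$ satisfies $(Z,Y)\sim P$, and $Y$ is independent of $X$ given $Z$. Nothing else is assumed about the redundant components. In the subclass $\mathcal C_{p,N}(P)$, all but at most $rN$ components are pure noise, jointly independent of the remaining components and $Y$.

The risk of a predictor $f$ is $R(f)=E\{f(X)-g(Z)\}^2$, the expectation being over a new observation.

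Call a random element $U$ of a standard Borel space, defined jointly with $(Z,Y)$, a *mask* if
$$
Y\perp U\mid Z,\qquad\text{and}\qquad Y\perp Z_j\mid U\quad\text{for }j=1,\dots,r. \tag{2.1}
$$
Thus $U$ adds nothing to $Z$, but once $U$ is known no single relevant variable appears useful. For instance, $U=Z$ is always a mask. Define
$$
V(P)=\sup_{U\text{ a mask}}E\,\mathrm{var}\{g(Z)\mid U\}. \tag{2.2}
$$

### 2.2. Overview of algorithm.

Forward selection adds variables until no single addition improves the fit to the conditional distribution of $Y$. At that point the selected variables form an approximate mask, so the risk cannot be much larger than $V(P)$.

Conversely, given a mask $U$, surround each $Z_j$ by many independent draws from its conditional law given $U$. By (2.1), each relevant variable then looks exactly like its imitations, even in combination with $Y$. An algorithm must examine two relevant variables together before it can improve on $E(Y\mid U)$.

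### 2.3. Details of algorithm.

Fix an integer $m\ge2$ and an enumeration $y_1,y_2,\dots$ of the rationals. Divide $[0,1]$ into $m$ equal bins. For $J\subseteq\{1,\dots,p\}$, let $C_J$ be the cell that records the bins of $X_j$, $j\in J$. Define
$$
S(J)=\sum_{l=1}^m E\,\mathrm{var}\{1(Y\le y_l)\mid C_J\}. \tag{2.3}
$$
Let $\hat S(J)$ be the same quantity for the empirical law of $n$ independent observations $(X_i,Y_i)$. This is a histogram version of the criterion of Azadkia and Chatterjee (2021).

*Step 1: Selection.* Start with $J=\emptyset$. While some index reduces $\hat S(J)$ by more than $1/m$, add one that gives the greatest reduction. Call the final set $\hat J$.

*Step 2: Prediction.* Let $Y^{(m)}$ denote $Y$ truncated to $[-m,m]$. On each cell of $C_J$, let $\hat g_J$ be the sample mean of $Y^{(m)}$, truncated to $[0,1]$, or zero if the cell is empty. Return $\hat g=\hat g_{\hat J}$.

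*Step 3: Optional pruning.* Put $\hat v(J)=n^{-1}\sum_i\hat g_J(X_i)^2$. Given $\kappa>0$, retain those $j\in\hat J$ for which $\hat v(\hat J)-\hat v(\hat J\setminus\{j\})>\kappa/2$.

## 3. EXAMPLES

In this section we ignore rescaling to the unit interval.

### 3.1. A two-variable interaction.

Let $Z$ be uniform on $\{-1,1\}^2$ and let $Y$ be Bernoulli with mean
$$
g(z)=\tfrac12+b_1z_1+b_2z_2+b_{12}z_1z_2,
$$
where $b_1\ge b_2\ge0$ and $b_{12}>0$. Put $d=b_{12}-b_1$. We claim that
$$
V(P)=b_{12}\max(d,0). \tag{3.1}
$$
So main effects give full protection only when one of them is at least as large as the interaction.

To prove (3.1), let $\mu$ be the law of $Z$ given $U$, and let $M=E\{g(Z)\mid U\}$. The second part of (2.1) says that the table $\{g(z)-M\}\mu(z)$ has zero row and column sums. The table therefore equals $\theta z_1z_2$ for some $\theta=\theta(U)$, and $\mathrm{var}\{g(Z)\mid U\}=4b_{12}\theta$.

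If $\theta>0$ then $g(-1,-1)>M>g(1,-1)$. These two values differ by $2d$, so $d>0$ and $\mu(-1,-1)+\mu(1,-1)\ge2\theta/d$. Taking expectations gives $E\theta\le d/4$.

For equality when $d>0$, hide $Z$ with conditional probability $d/|g(Z)-\frac12+b_2|$, which is at most 1. Let $U$ be a fixed symbol when $Z$ is hidden, and $U=Z$ otherwise.

### 3.2. The models of Ferraty and Hall.

Their five test models have $Z$ uniform on $[-1,1]^3$ and normal errors. Write $(a,b,c)=(|z_1|,|z_2|,|z_3|)$.

For any mask, $E\{g(Z)-M\mid U,Z_j\}=0$. Hence, given $U$, the residual $g(Z)-M$ is orthogonal to every bounded additive function of $Z$. It follows that $V(P)=0$ if $g\ge0$ and, for each $y>0$ in the range of $g$, some bounded additive function has the sign of $g-y$. This is a form of the weak learning argument of Globus-Harris *et al.* (2023). It covers four of the models.

| Model | $g$ | Additive function with the sign of $g-y$ |
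|---|---|---|
| 1 | $a^2+b^2+c^2$ | $g-y$ |
| 2 | $ab+ac+bc$ | $\sum_{u=a,b,c}\arctan(u/\sqrt y)-\pi/2$ |
| 3 | $abc$ | $\sum_{u=a,b,c}\log\max(u,y/2)-\log y$ |
| 5 | $a(b+c)/(2+bc)$ | $\sum_{u=b,c}\tanh^{-1}(u/\sqrt2)-\tanh^{-1}\min(\sqrt2y/a,\tanh2)$ |

The entries for Models 2 and 5 follow from the addition formulae for $\tan$ and $\tanh$.

Model 4 is $g=(ab+c^2)/(2+z_1z_2z_3)$. Here $U=(|Z_1|,|Z_2|,Z_3)$ is a mask that does not determine $g$. Thus $V(P)>0$, although every variable has a marginal effect. This happens to be the model that Ferraty and Hall used for their experiment with a redundant variable.

## 4. ASSESSING PERFORMANCE

### 4.1. Statistical queries.

We measure labour in the model of Kearns (1998). A *$(q,\tau)$-algorithm* adaptively chooses at most $q$ measurable functions $\psi(x,y)$ with values in $[-1,1]$. For each it receives a number within $\tau$ of $E\psi(X,Y)$. It then outputs any measurable predictor.

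The algorithm may be randomized and may know $P$, and each query may involve all $p$ variables. Let $R^*(\mathcal C,q,\tau)$ be the infimum, over such algorithms, of the supremum of expected risk over laws in $\mathcal C$ and admissible answers.

A histogram fit to a subset of bounded size takes a bounded number of queries. The model therefore includes screening, stepwise search and NOVAS, when these are implemented with such fits. A fixed tolerance corresponds to a sample size proportional to $\log p$.

### 4.2. Noisy parity.

For unrestricted algorithms we use the following benchmark. An example consists of independent uniform signs $\xi_{ai}$, for $a\le D$ and $i\le N$, and a label $\ell=\pm1$ with
$$
E(\ell\mid\xi)=\rho\prod_{a=1}^D\xi_{as_a}.
$$
Here $0<\rho<1$ is fixed and $s\in\{1,\dots,N\}^D$ is unknown. To *solve noisy parity of order $D$* is to produce, with probability at least $2/3$, a possibly randomized rule that predicts $\prod_a\xi_{as_a}$ with error probability below $1/4$. This is widely conjectured to need time $N^{\Omega(D)}$. Valiant's (2015) algorithm takes roughly $N^{0.8D}$.

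## 5. THEORETICAL PROPERTIES

### 5.1. Main results.

We use two conditions, discussed in Section 5.2:
$$
0\le g\le1\quad\text{and}\quad EY^2<\infty; \tag{5.1}
$$
$$
P\text{ is absolutely continuous with respect to the product of its }r+1\text{ marginals.} \tag{5.2}
$$

**Theorem 1.** *Assume (5.1), and let $0<\varepsilon<1$.*

*(i) There are $m$ and $C$, depending only on $P$ and $\varepsilon$, with the following property. For every $p$, every law in $\mathcal C_p(P)$ and every $\alpha\in(0,1)$, if $n\ge C\log(p/\alpha)$ then Steps 1 and 2 use at most $Cnp$ operations and, with probability at least $1-\alpha$,*
$$
R(\hat g)\le V(P)+\varepsilon .
$$
*The same bound is achieved by a $(Cp,1/C)$-algorithm.*

*(ii) Assume also (5.2). For every $\tau\in(0,1)$ there is $c=c(P,\varepsilon,\tau)>0$ such that, whenever $rN\le p$ and $1\le q\le cN^2$,*
$$
R^*\{\mathcal C_{p,N}(P),q,\tau\}\ge V(P)-\varepsilon .
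$$
*If $Y$ takes finitely many values and $Z$ has a bounded density, $c$ can be taken proportional to a fixed power of $\tau$.*

Take $N=\lfloor p/r\rfloor$. Under (5.1) and (5.2), if $q/p\to\infty$ and $q/p^2\to0$, the theorem gives
$$
\lim_{\tau\to0}\,\limsup_{p\to\infty}\,\bigl|R^*\{\mathcal C_p(P),q,\tau\}-V(P)\bigr|=0. \tag{5.3}
$$

When $V(P)=0$ we also obtain exact model choice, with no limit on the number of variables that carry a marginal signal.

**Corollary.** *Assume (5.1) and $V(P)=0$, and let $\kappa>0$. There are $m$ and $C$, depending only on $P$ and $\kappa$, for which the following holds. Consider any law in $\mathcal C_p(P)$ such that*
$$
E\,\mathrm{var}\{g(Z)\mid X_k,\ k\ne j\}\ge\kappa\quad\text{for every }j\in J_0. \tag{5.4}
$$
*If $n\ge C\log(p/\alpha)$, Steps 1–3 return exactly $J_0$ with probability at least $1-\alpha$.*

In that setting, if $\log p=o(n)$, any estimator refitted on the selected variables equals its oracle version with probability tending to 1.

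Our second theorem shows that $V(P)>0$ is typical, and that a quadratic budget is typically insufficient too once $r$ is large.

**Theorem 2.** *Let $D\ge2$ and $r\ge2^D+D-1$. Let $Z$ have a density bounded away from zero on $[0,1]^r$, let $g_0$ be continuously differentiable, and let $e$ be independent of $Z$ with mean zero. For Lebesgue-almost every polynomial $\pi$ of degree at most $2D+1$, the law $P$ defined by*
$$
Y=g_0(Z)+\pi(Z)+e
$$
*has $V(P)>0$ and the following properties, in which $p\ge2r$ and $N=\lfloor p/r\rfloor$.*

*(i) There is $\gamma>0$, not depending on $p$, $q$ or $\tau$, such that $R^*\{\mathcal C_p(P),q,\tau\}\ge\gamma$ whenever $q\le\tau^2N^D/4$.*

*(ii) Suppose $e$ has a density whose logarithm is Lipschitz on the real line, and fix $\rho\in(0,1)$. There is $\gamma>0$, not depending on $n$ or $p$, with the following property. Any algorithm that uses $n$ observations and achieves risk below $\gamma$ with probability at least $2/3$, for every law in $\mathcal C_p(P)$, yields a solution of noisy parity of order $D$ from $n$ examples. The extra cost is $O(np)$ operations, counting as one operation each draw from a distribution that does not depend on $n$ or $p$.*

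### 5.2. Assumptions.

In (5.1), any bounded $g$ can be rescaled. Condition (5.2) holds when $(Z,Y)$ has a density, when $Z$ is discrete, and when $Z$ has a density and $Y$ is discrete. Theorem 1 needs no smoothness. Its constants depend on $P$, and those in part (i) come from a compactness argument. Condition (5.4) says that no relevant variable can be replaced by the other $p-1$ variables.

Part (i) of Theorem 2 permits normal errors. Part (ii) excludes them, but permits Laplace, logistic and Student errors with finite mean.

### 5.3. Discussion.

Theorem 1 shows that the quantity $\sqrt q$ in the work of Ferraty and Hall is intrinsic. Consider Section 3.1 with $b_{12}>b_1\ge b_2>0$, and laws in $\mathcal C_{p,N}(P)$. Screening followed by a search over pairs makes the risk small with $O(p+N^2)$ queries. If $N$ is instead a large multiple of $\sqrt q$, no $(q,\tau)$-algorithm improves appreciably on (3.1).

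The hard designs in Theorem 1 need not be degenerate. If the density of $Z$ is bounded above and below, so is the joint density of any fixed number of components of $X$, uniformly in $p$. The designs in Theorem 2 are singular, because different components can coincide with positive probability.

Theorem 2 applies to arbitrarily small perturbations of a linear function. If $Z$ is uniform and the other variables are pure noise, almost every such problem is solved by marginal screening, since $\mathrm{cov}(Y,Z_j)$ is a nonconstant affine function of $\pi$. The difficulty is therefore caused entirely by redundancy. We give no numerical lower bound for $\gamma$, and we do not claim that $D$ is the best exponent.

Finally, (5.3) is a worst-case statement about queries. NOVAS can outperform forward selection on particular designs. Also, fast matrix multiplication and hashing lie outside the query model, so the exponent 2 is not a lower bound on running time.

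## APPENDIX A: PROOF OF THEOREM 1 AND COROLLARY

### A.1. Approximate masks.

Let $B_m(Z_j)$ be the bin containing $Z_j$. Let $V_m$ be the supremum of $E\,\mathrm{var}\{g(Z)\mid U\}$ over finite-valued $U$ such that $Y\perp U\mid Z$ and
$$
E\bigl[\Pr\{Y\le y_l\mid U,B_m(Z_j)\}-\Pr(Y\le y_l\mid U)\bigr]^2\le3/m\quad\text{for }l\le m,\ j\le r. \tag{A.1}
$$

**Lemma 1.** *Under (5.1), $\limsup_mV_m\le V(P)$.*

*Proof.* Put $G_0=g(Z)$, $G_l=\Pr(Y\le y_l\mid Z)$ and $G=(G_0,G_1,\dots)$. Choose $U_m$ attaining $V_m$ to within $1/m$, and put $A^m=E(G\mid U_m)$. The triples $(Z,G,A^m)$ lie in a compact metric space. Along a subsequence realizing the upper limit, they converge in law to some $(Z,G,A)$. The law of $(Z,G)$ does not vary, so in the limit $G$ is the same function of $Z$.

Let $\phi$ and $\chi$ be continuous and bounded by 1. Approximate $\phi$ by a function constant on bins, and use (A.1) and $Y\perp U_m\mid Z$. For $1\le l\le m$ this gives
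$$
\bigl|E\{(G_l-A_l^m)\phi(Z_j)\chi(A^m)\}\bigr|\le(3/m)^{1/2}+\sup_{|u-u'|\le1/m}|\phi(u)-\phi(u')| .
$$
Passing to the limit, $E(G_l\mid A,Z_j)=A_l$ for all $l\ge1$.

Generate $Y$ from its conditional law given $Z$, conditionally independently of $A$. Then $\Pr(Y\le y_l\mid A,Z_j)=A_l$ for every rational $y_l$, so $A$ is a mask. Also $E\{(G_0-A_0^m)\chi(A^m)\}=0$, whence $A_0=E(G_0\mid A)$. Therefore
$$
\limsup_mV_m=E(G_0-A_0)^2=E\,\mathrm{var}\{g(Z)\mid A\}\le V(P).\qquad\square
$$

### A.2. Proof of part (i) and the corollary.

For each $J$ with $|J|\le m^2$, and each cell $c$ of $C_J$, consider
$$
a_c=\Pr(C_J=c),\qquad b_{lc}=\Pr(C_J=c,\,Y\le y_l),\qquad d_c=m^{-1}E\{Y^{(m)}1(C_J=c)\},
$$
where $l\le m$. Suppose all these quantities are estimated to within $\tau$. For fixed $m$ and $\tau$, Hoeffding's inequality and a union bound show that sample averages achieve this with probability at least $1-\alpha$ when $n\ge C\log(p/\alpha)$. Statistical queries achieve it by definition. In that case we truncate the answers so that $0\le\hat b_{lc}\le\hat a_c\le1$, which preserves their accuracy.

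We have $S(J)=\sum_l\sum_c(b_{lc}-b_{lc}^2/a_c)$. The function $b^2/a$, taken as zero at the origin, is uniformly continuous on $0\le b\le a\le1$. So for small enough $\tau=\tau(m)$, we have $|\hat S(J)-S(J)|\le1/m$ whenever $|J|\le m^2$.

Since $0\le S\le m/4$, fewer than $m^2/4+2$ additions occur, and every set examined has size at most $m^2$. The bounds on operations and queries follow. At termination,
$$
S(\hat J)-S(\hat J\cup\{j\})\le3/m\quad\text{for all }j.
$$
This implies (A.1) for $U=C_{\hat J}$, with $\hat J$ regarded as fixed. Writing $u(J)=E\,\mathrm{var}\{g(Z)\mid C_J\}$, we conclude that $u(\hat J)\le V_m$.

Let $M_J=E(Y\mid C_J)$ and take $\tau\le1/4$. On cells with $a_c\ge\sqrt\tau$, the estimated mean $m\hat d_c/\hat a_c$ is within $4m\sqrt\tau$ of $E(Y^{(m)}\mid C_J=c)$. The other cells have total probability at most $m^{m^2}\sqrt\tau$. After decreasing $\tau(m)$ if necessary,
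$$
\|\hat g_J-M_J\|_2\le\|Y-Y^{(m)}\|_2+1/m. \tag{A.2}
$$
Now $R(\hat g)=u(\hat J)+\|\hat g-M_{\hat J}\|_2^2$. Part (i) follows from Lemma 1 and (A.2) on taking $m$ large.

For the corollary, note that $u(J_0)\to0$ as $m\to\infty$, because continuous functions are dense in $L^2$. Choose $m$ so large that $V_m<\kappa/4$ and $u(J_0)<\kappa/4$. By (5.4), $u(J)\ge\kappa$ whenever $J$ omits a relevant index. Hence $\hat J\supseteq J_0$, and
$$
EM_{\hat J}^2-EM_{\hat J\setminus\{j\}}^2=u(\hat J\setminus\{j\})-u(\hat J)
$$
exceeds $3\kappa/4$ for $j\in J_0$ and is below $\kappa/4$ for $j\in\hat J\setminus J_0$. Finally,
$$
|\hat v(J)-EM_J^2|\le m^{m^2}\tau+2\|\hat g_J-M_J\|_2,
$$
which is below $\kappa/8$ for large $m$ and small $\tau$. So Step 3 retains exactly $J_0$. $\square$

### A.3. Hiding variables among imitations.

The next lemma is the usual second-moment bound for statistical queries (Blum *et al.*, 1994; Feldman *et al.*, 2017; Joshi *et al.*, 2024), in a conditional and approximate form.

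Let $Q$ be a law for $(W,\xi_1,\dots,\xi_D)$ under which the $\xi_a$ are independent given $W$. Let $L$ be a probability density with respect to $Q$. Form $Q_0$ by replacing each $\xi_a$ with $N$ copies $\xi_{a1},\dots,\xi_{aN}$, all independent given $W$. For $s\in\{1,\dots,N\}^D$, let $Q_s$ have density $L(W,\xi_{1s_1},\dots,\xi_{Ds_D})$ with respect to $Q_0$. Write $Q_s\psi$ for the expectation of $\psi$ under $Q_s$.

**Lemma 2.** *Let $1\le k\le D$. Suppose that*
$$
E_Q\bigl|E_Q(L\mid W,\xi_A)-1\bigr|\le\delta\ \text{ for all }|A|<k,\qquad E_Q\{L\,1(L>B)\}\le\delta .
$$
*If $|\psi|\le1$ and $t>0$, then $|Q_s\psi-Q_0\psi|\le3^{D+1}\delta+t$ for all but a fraction at most $B/(t^2N^k)$ of the vectors $s$.*

*Proof.* Put $L'=L\,1(L\le B)$. Replacing $L$ by $L'$ changes $Q_s\psi$ by at most $\delta$. Take the Hoeffding decomposition conditional on $W$:
$$
L'-1=\sum_AH_A,\qquad H_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}E_Q(L'-1\mid W,\xi_{A'}).
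$$
For $|A|<k$ we have $E_Q|H_A|\le2^{|A|+1}\delta$. These terms contribute at most $2\cdot3^D\delta$ to $|Q_s\psi-Q_0\psi|$.

Let $\Delta_s$ be the contribution of the remaining terms. Let $\psi_{A,s}$ be the conditional Hoeffding component of $\psi$, under $Q_0$, indexed by $\{(a,s_a):a\in A\}$. By orthogonality, $\sum_{|A|\ge k}E_QH_A^2\le E_QL'^2\le B$. The Cauchy–Schwarz inequality then gives
$$
\Delta_s^2\le B\sum_{|A|\ge k}Q_0\psi_{A,s}^2 .
$$
Each component of $\psi$ appears on the right for a fraction at most $N^{-k}$ of the vectors $s$. The squared norms of all components sum to at most 1. So the average of $\Delta_s^2$ is at most $BN^{-k}$, and Markov's inequality completes the proof. $\square$

We apply the lemma as follows. Under $Q_s$, answer a query $\psi$ by $Q_0\psi$ if that is admissible, and by $Q_s\psi$ otherwise. Fix the algorithm's random seed, and run it with the answers $Q_0\psi$. This *null run* produces queries and a predictor $f$ that do not depend on $s$. If all its answers are admissible under $Q_s$, the actual run also outputs $f$.

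### A.4. Proof of part (ii).

It suffices to prove the bound $V(P)-8\varepsilon$. Choose a mask $U$ with $E\,\mathrm{var}\{g(Z)\mid U\}\ge V(P)-\varepsilon$, and $\lambda\ge1$ with $E|Y-Y^{(\lambda)}|\le\varepsilon$. Decreasing $\tau$ only helps the algorithm, so assume $\tau\le\varepsilon/(\lambda+1)$. Put $\delta=\tau/(2\cdot3^{r+1})$.

*Coarsening the mask.* The law of $Z$ given $U$ may be singular, so we first replace $U$ by a finite-valued variable. By (5.2), $Y$ has a conditional density $h_U$ given $U$, with respect to its marginal law $P_Y$. Since $L^1(P_Y)$ is separable, there are a finite-valued function $T_0$ of $U$ and densities $h^t$ such that $E\|h_U-h^{T_0}\|_1\le\delta/4$.

Independently of everything else, set $T=*$ with probability $\delta/8$, and $T=T_0$ otherwise. With $h^*=1$ we have $E\|h_U-h^T\|_1\le\delta/2$. Moreover $Y\perp T\mid Z$, and
$$
E\,\mathrm{var}\{g(Z)\mid T\}\ge V(P)-\varepsilon. \tag{A.3}
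$$
By (2.1), the density of $Y$ given $(U,T,Z_j)$ is $h_U$. By Jensen's inequality, its densities given $(T,Z_j)$ and given $T$ are each within $\delta/2$ of $h^T$ in mean $L^1$ distance. They are therefore within $\delta$ of each other.

*The designs.* Under $Q$, let $W=(T,Y)$ have its true law. Given $W$, let $\xi_1,\dots,\xi_r$ be independent, with $\xi_j$ having the law of $Z_j$ given $T$.

Given $T=t$, the true law of $(Z,Y)$ is dominated by $P$, and hence by a product measure. A law dominated by a product measure is dominated by the product of its own marginals. So the true law of $(W,Z)$ has a density $L$ with respect to $Q$. The comparison of densities above gives the first hypothesis of Lemma 2, with $D=r$ and $k=2$. The second holds for some finite $B$.

Let $X$ consist of the $rN$ variables $\xi_{ji}$ and $p-rN$ independent uniform variables, which we may append to $W$. Under $Q_s$, the vector $(T,Y,\xi_{1s_1},\dots,\xi_{rs_r})$ has the law of $(T,Y,Z)$. Given this vector, the law of the other components depends only on $T$. So the law of $(X,Y)$ belongs to $\mathcal C_{p,N}(P)$, and $E(Y\mid X,T)=g(Z)$. The density bounds mentioned in Section 5.3 hold because $T$ is finite-valued and $T=*$ has positive probability.

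*The risk.* Truncate the output $f$ of the null run to $[0,1]$, which cannot increase its risk. Put $M=E(Y\mid T)$, and add to the queries of the null run the function
$$
\psi_0=\{f(X)-M\}(Y^{(\lambda)}-M)/(\lambda+1).
$$
Call $s$ good if $|Q_s\psi-Q_0\psi|\le\tau$ for all these functions. By Lemma 2 with $t=\tau/2$, the fraction of bad $s$ is at most $4B(q+1)/(\tau^2N^2)$. This is at most $\varepsilon$ if $c=\varepsilon\tau^2/(8B)$.

Under $Q_0$, $X$ and $Y$ are independent given $T$, so $Q_0\{(f-M)(Y-M)\}=0$. For good $s$, therefore,
$$
Q_s\{(f-M)(g-M)\}=Q_s\{(f-M)(Y-M)\}\le2\varepsilon+(\lambda+1)\tau\le3\varepsilon .
$$
Using (A.3),
$$
R(f)\ge Q_s(g-M)^2-2Q_s\{(f-M)(g-M)\}\ge V(P)-7\varepsilon .
$$
Averaging over $s$ and the seed shows that some $s$ has expected risk at least $V(P)-8\varepsilon$.

*Dependence on $\tau$.* Suppose $Y$ takes $K$ values and $Z$ has a bounded density. Then $T$ needs only $O(\delta^{-K})$ values. The density of $Q$ is the product of the mass function of $W$ and the $r$ conditional densities of $Z_j$ given $T$.

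Under the true law, each conditional density is below $\delta/(r+1)$ with probability at most $\delta/(r+1)$. The mass function is below a small enough multiple of $\delta^{K+1}$ with at most the same probability. The true density of $(W,Z)$ is bounded by that of $Z$. So we may take $B=O(\delta^{-K-r-1})$, and $c$ proportional to $\tau^{K+r+3}$. $\square$

## APPENDIX B: PROOF OF THEOREM 2

### B.1. Boxes on a level set.

Partition $\{1,\dots,r\}$ into blocks $J_1,\dots,J_D$ with $|J_a|\ge2^{a-1}+1$. A *box* is a pair $w=(w^+,w^-)$ of points in the open cube. For $\xi\in\{-1,1\}^D$, its vertex $z^\xi(w)$ takes the coordinates in $J_a$ from $w^{\xi_a}$. Put $\chi_A(\xi)=\prod_{a\in A}\xi_a$, write $\chi=\chi_{\{1,\dots,D\}}$, and define
$$
c_A(w)=2^{-D}\sum_\xi\chi_A(\xi)\,g\{z^\xi(w)\},\qquad F(w)=\{c_A(w)\}_{A\ne\emptyset}\in\mathbb R^{2^D-1}.
$$
Thus $F(w)=0$ exactly when $g$ is constant on the vertices. Call a box *regular* if, for every $\xi$, the map $w\mapsto(z^\xi(w),F(w))$ has surjective derivative there.

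Let $x$ be the centre of the cube. For each $a$, choose a sphere about the origin, of radius $1/4$ and dimension $n_a=2^{a-1}$, among the vectors supported on $J_a$. Let $\mathbb S$ be the product of these spheres, so that $\dim\mathbb S=2^D-1$. Identify $v\in\mathbb S$ with the box $w^\pm=x\pm\sum_av_a$, whose vertices are $x+\sum_a\xi_av_a$.

**Lemma 3.** *For every continuous $g$, the map $F$ has a zero in $\mathbb S$.*

*Proof.* This is a Borsuk–Ulam argument of the kind used for equipartition of masses (Ramos, 1996). Replacing $v_a$ by $-v_a$ changes the sign of $c_A$ if $a\in A$, and leaves it unchanged otherwise. So $F$ is a section of the bundle
$$
\bigoplus_{A\ne\emptyset}\ \bigotimes_{a\in A}\mathcal L_a\quad\text{over}\quad\prod_a\mathbb{RP}^{n_a},
$$
where $\mathcal L_a$ is the tautological line bundle of the $a$th factor. A bundle with a nowhere vanishing section has zero top Stiefel–Whitney class (Milnor and Stasheff, 1974, §4). Here that class is
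$$
\prod_{A\ne\emptyset}\ \sum_{a\in A}t_a\ \in\ \mathbb F_2[t_1,\dots,t_D]/(t_1^{n_1+1},\dots,t_D^{n_D+1}).
$$
The variable $t_D$ occurs in exactly $n_D$ factors. To obtain the monomial $\prod_at_a^{n_a}$, it must be chosen from every one of them. The remaining factors form the same product for $D-1$. By induction this monomial has coefficient 1, so the class is nonzero. $\square$

**Lemma 4.** *For almost every $\pi$, every zero of $F$ in $\mathbb S$ is regular for $g=g_0+\pi$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $2D+1$, and fix $v\in\mathbb S$. The function $u_a(z)=\langle z-x,v_a\rangle/|v_a|^2$ equals $\xi_a$ at the vertex $z^\xi$. Hence
$$
\prod_a\{(1+\xi_au_a)/2\}^2
$$
equals 1 at $z^\xi$ and vanishes, with its gradient, at all other vertices. Multiplying by affine functions shows that members of $\mathcal P$ can have arbitrary values and gradients at the vertices.

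In particular, $\pi\mapsto F(v)$ is affine and surjective. So
$$
\mathcal Z=\{(v,\pi)\in\mathbb S\times\mathcal P:F(v)=0\}
$$
is a $C^1$ bundle of affine spaces over $\mathbb S$, and $\dim\mathcal Z=\dim\mathcal P$. Within each fibre, the gradients of $g$ at the vertices can take arbitrary values.

Fix $\xi$, and use $(z^\xi,z^{-\xi})$ as coordinates for boxes. The vector $F$ is an invertible linear function of the differences $g(z^{\xi'})-g(z^\xi)$, $\xi'\ne\xi$. So regularity at $\xi$ means that the Jacobian of these differences with respect to $z^{-\xi}$ has full row rank. Its entry in row $\xi'$ and column $i\in J_a$ is $\partial_ig(z^{\xi'})$ if $\xi'_a\ne\xi_a$, and zero otherwise.

There are $2^{a-1}$ rows for which $a$ is the last position at which $\xi'$ and $\xi$ differ. Assign them distinct columns in $J_a$. The entries not forced to vanish are distinct free variables, and the assigned entries form a transversal. The minor on the assigned columns is therefore a nonzero polynomial in the gradients.

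Thus the closed set of irregular pairs $(v,\pi)\in\mathcal Z$ is null in every fibre. By Fubini's theorem it is null in $\mathcal Z$. The projection $\mathcal Z\to\mathcal P$ is a $C^1$ map between manifolds of equal dimension, so it takes null sets to null sets. $\square$

### B.2. Construction of redundant variables.

Fix $\pi$ outside the null set of Lemma 4. By Lemma 3 there is a regular box with $F=0$. Regularity is an open condition, and $F$ is an open map near that box. So for every sufficiently small $\eta>0$ there is a regular box satisfying
$$
g\{z^\xi(w)\}=y(w)+\eta\chi(\xi)\quad\text{for all }\xi, \tag{B.1}
$$
where $y(w)=c_\emptyset(w)$.

Near this box, the solutions of (B.1) form a $C^1$ manifold on which every vertex map is a submersion. Each vertex map is therefore a coordinate projection in a suitable chart. Draw $w$ from a continuous density on the manifold with sufficiently small compact support. Then every vertex has a bounded Lebesgue density. Let $f_1$ be the average of these densities, and $f_Z$ the density of $Z$. Choose $\omega\in(0,1)$ with $\omega f_1\le f_Z$.

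With probability $\omega$, draw $w$ as above and put $I=1$. Otherwise draw $z$ from $(f_Z-\omega f_1)/(1-\omega)$, and put $w=(z,z)$ and $I=0$. If $\xi$ is uniform and independent of $w$, then $z^\xi(w)$ has density $f_Z$ and
$$
g\{z^\xi(w)\}=y(w)+\eta I\chi(\xi). \tag{B.2}
$$
Since $D\ge2$, the sign $\chi(\xi)$ is independent of each $\xi_a$. So $w$ is a mask, and $V(P)\ge\omega\eta^2$.

Now take independent uniform signs $\xi_{ai}$, for $a\le D$ and $i\le N$. For each $(a,i)$, include in $X$ the coordinates $J_a$ of $w^{\xi_{ai}}$. Complete $X$ with independent uniform variables. Given $s$, write $\xi_s=(\xi_{1s_1},\dots,\xi_{Ds_D})$ and put $Y=g\{z^{\xi_s}(w)\}+e$, with $e$ independent of everything else. The resulting law of $(X,Y)$ belongs to $\mathcal C_p(P)$. Put $\gamma=\omega\eta^2/4$.

### B.3. Proof of part (i).

Under $Q$, replace $\chi(\xi)$ in the response by an independent uniform sign $\zeta$, and take $W=(w,Y)$. The true law is obtained by conditioning on $\zeta=\chi(\xi)$, so
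$$
L=1+\chi(\xi)E_Q(\zeta\mid W).
$$
Lemma 2 applies with $k=D$, $\delta=0$, $B=2$ and $t=\tau$. If $q\le\tau^2N^D/4$, the algorithm outputs the predictor $f$ of its null run for a number $n_1\ge N^D/2$ of the vectors $s$.

The joint law of $w$, the signs and $X$ does not depend on $s$. The functions $u_s=\eta I\chi(\xi_s)$ are orthogonal, each with squared norm $\omega\eta^2$. By (B.2), the risk of $f$ under $Q_s$ is $\|f(X)-y(w)-u_s\|_2^2$.

The sum of squared distances from any vector to $n_1$ of the $u_s$ is minimized at their mean, where it equals $(n_1-1)\omega\eta^2$. Since $N^D\ge4$, the risk averaged over all $s$ is at least $\gamma$. Averaging over the seed completes the proof.

### B.4. Proof of part (ii).

Let $h$ be the density of $e$, and $\Lambda$ the Lipschitz constant of $\log h$. In Section B.2, take $\eta$ so small that $\tanh(\Lambda\eta)\le\rho$.

Given a noisy parity example $(\xi,\ell)$, draw $w$ independently and construct $X$ as above. This does not require knowledge of $s$. Put $h_\pm(\cdot)=h\{\cdot-y(w)\mp\eta I\}$, so that $|h_+-h_-|\le\rho(h_++h_-)$. Draw $Y$ from the density
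$$
\frac{h_++h_-}{2}+\frac{\ell\,(h_+-h_-)}{2\rho}.
$$
Averaging over $\ell$ given $(\xi,w)$ yields $h_{\chi(\xi_s)}$. So $(X,Y)$ has exactly the law constructed in Section B.2, and it costs $O(p)$ operations to generate.

Suppose the regression algorithm returns $f$ with $R(f)<\gamma$. Given a new array $\xi$, draw $w$ conditionally on $I=1$, form $X$, and output the sign of $f(X)-y(w)$. An error implies $|f(X)-g(Z)|\ge\eta$. The error probability is therefore at most $R(f)/(\omega\eta^2)<1/4$. $\square$

## REFERENCES

Abbe, E., Boix-Adserà, E., Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *Proc. COLT*.

Azadkia, M., Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.*, **49**, 3070–3102.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC*.

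Chandrasekaran, G., Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

Comminges, L., Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, **40**, 2667–2696.

Cornacchia, E., Mikulincer, D., Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Fan, J., Feng, Y., Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Am. Statist. Ass.*, **106**, 544–557.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, **64**, article 8.

Ferraty, F., Hall, P. (2015). An algorithm for nonlinear, nonparametric model choice and prediction. *J. Comput. Graph. Statist.*, **24**, 695–714. (arXiv preprint, January 2014.)

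Ferraty, F., Hall, P., Vieu, P. (2010). Most-predictive design points for functional data predictors. *Biometrika*, **97**, 807–824.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., Sorrell, J. (2023). Multicalibration as boosting for regression. arXiv:2301.13767.

Joshi, N., Misiakiewicz, T., Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai, A. T., Samorodnitsky, A., Teng, S.-H. (2009). Learning and smoothed analysis. *Proc. FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, **45**, 983–1006.

Milnor, J. W., Stasheff, J. D. (1974). *Characteristic Classes*. Princeton University Press.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *Proc. STOC*.

Ramos, E. A. (1996). Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, **15**, 147–167.

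Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, **62**, article 13.
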